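\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[left=3cm,right=3cm,top=2cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lW}{\bar W}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\algo}{$\mathsf{EgalSDP}$}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Beyond $1-1/e$ for Improving Cooperative Learning\\ with Independent Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

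\begin{abstract}
We study networked agents who classify the same objects and average one another's predictions. A planner repairs $k$ classifiers in order to maximize the expected number of agents whose faulty prediction improves. For independent classifiers with known error rates, Haddadan, Xin and Gao gave the approximation ratio $1-1/e-\Delta$, where the loss $\Delta$ grows with the number of ``ambiguous'' agents. We remove this loss on every network, and then replace it by a gain. If the error rates are at most $p<1$ and the optimum is at least a $p^d$ fraction of the agents, our polynomial time algorithm has ratio
\[
1-\frac1e+\frac{3-\eps}{2ed}
\]
for every $d\ge d_0(p,\eps)$. No condition is placed on the degrees or on the non-negative influence weights. Improving the constant $3/(2e)$ is Unique Games hard.
\end{abstract}

\section{Introduction}

Many decisions are made by pooling the verdicts of separately trained models. A bank may screen a payment with its own fraud detector and then adjust its score after hearing from its partners. A clinic may do the same with a diagnosis. A mistake of one model then reaches everyone who listens to it, and so does a repair. With a limited budget for repairs, one has to decide where they will help the most participants.

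Haddadan, Xin and Gao \cite{HXG} formalized this task as \emph{egalitarian improvement}. Their objective is monotone and submodular, so the greedy algorithm has ratio $1-1/e$ when the joint distribution of all predictions is listed explicitly. For $n$ independent classifiers such a list can have $2^n$ entries. Their algorithm for that case reads only the error rates and the influence matrix, and its stated ratio is $1-1/e-\Delta^{\rm ind}$ \cite[Theorems 3.10 and 4.3]{HXG}. The loss $\Delta^{\rm ind}$ is of the order of the number of \emph{ambiguous} agents. Every agent influenced by at most $16\log n$ classifiers is ambiguous, so the guarantee is empty on many networks.

In that analysis, independence serves only to estimate the objective. We ask whether it also makes the objective \emph{easier to optimize}. It does, and we determine by how much. Let $\mu$ be the fraction of agents that an optimal repair helps on average, and let $p$ bound the error rates. As $\mu\to0$, the best ratio attainable in polynomial time is
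\[
1-\frac1e+\Big(\frac{3}{2e}+o(1)\Big)\frac{\log(1/p)}{\log(1/\mu)},
\]
where the upper bound rests on the hardness of Unique Games.

\subsection{Related Work}

\paragraph{Interventions in social learning}
The closest work is \cite{HXG}, whose model includes the averaging dynamics of DeGroot and of Friedkin and Johnsen. We know of no later improvement of its guarantees. Recent papers apply submodular optimization to other interventions, such as revealing role models \cite{BNWW} and placing strong correctors among weak agents \cite{Itkin}. Their objectives differ from the one studied here.

\paragraph{Coverage problems}
The ratio $1-1/e$ of the greedy algorithm \cite{NWF} is optimal for maximum coverage \cite{Feige}. Better ratios are known under extra structure. Ageev and Sviridenko \cite{AS} obtain $1-(1-1/h)^h$ when each element lies in at most $h$ sets, and semidefinite programming improves on this for $h=2$ \cite{FL01}. Other improvements concern concave rewards \cite{BFF} and budgets linear in $n$ \cite{FSS}. These results do not apply to our problem: a fault may be covered by $\Theta(n)$ agents, it counts only once, and $k$ is arbitrary.

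\paragraph{Techniques}
We use approximate knapsack counting \cite{GKMSVV,LS}, pipage rounding \cite{AS,CCPV}, and Hunter's spanning tree bound for a union of events \cite{Hunter}. Our rounding follows the scheme of a random projection followed by randomized rounding \cite{FL06}. Semidefinite hierarchies are a standard way to keep a cardinality constraint during such a rounding \cite{RT}; we show that rescaling suffices here. The hardness proof is a routine adaptation of the test of Austrin and Mossel \cite{AM}, with the averaging and decoding of \cite{KKMO}.

\subsection{Summary of Contributions}

\begin{enumerate}
\item We obtain the ratio $1-1/e$ deterministically from error rates, on every network, for independent and for group dependent classifiers. This removes the losses in Theorems 3.10 and 3.11 of \cite{HXG}. It is a short application of approximate counting; see Theorem~\ref{thm:greedy}.
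\item Our main result is a ratio strictly above $1-1/e$ for independent classifiers; see Theorem~\ref{thm:main}. The key is a new linear inequality for each agent. It forces a fractional solution either to round well or to concentrate on about $\log(1/\mu)/\log(1/p)$ erring classifiers per fault, however many classifiers err.
\item We show that the leading constant of the gain is optimal, and that no constant gain is possible under group dependence. We also show that under pairwise independence alone, error rates yield no constant ratio; see Section~\ref{sec:limits}.
\end{enumerate}

\section{Models and Problem Definition}

We use the model of \cite{HXG}. A random object $a\in\Omega$ has a label $y(a)\in\{-1,+1\}$. Each agent $j\in V=\{1,\dots,n\}$ predicts $\hat y_j(a)\in\{-1,+1\}$. The random set of erring agents and the error rates are
\[
X=\{j:\hat y_j(a)\ne y(a)\},\qquad p_j=\Prob(j\in X).
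\]
After communication, agent $i$ expresses $\sum_j\lW_{ij}\hat y_j(a)$, where $\lW$ is a non-negative influence matrix. Let $N_i=\{j:\lW_{ij}>0\}$. The \emph{margin} of $i$ is her expressed prediction multiplied by $y(a)$. She is \emph{faulty} if it is negative, that is, if $X$ belongs to
\[
F_i=\Big\{X\subseteq V:\ \sum_{j\in X}\lW_{ij}>\tfrac12\sum_{j\in V}\lW_{ij}\Big\}.
\]
This family is increasing: it is closed under taking supersets.

\subsection{Statement of the Problem}

Repairing agent $j$ replaces $\hat y_j$ by $(1-\varphi)\hat y_j+\varphi y$, for a fixed $\varphi\in(0,1]$. Repairing a set $S$ raises the margin of $i$ by $2\varphi\sum_{j\in S\cap X}\lW_{ij}$. Hence the expected number of faulty agents whose margin rises is
\[
\G(S)=\sum_{i=1}^n\Prob\big(X\in F_i,\ S\cap X\cap N_i\neq\emptyset\big).
\]
As a weighted coverage function, $\G$ is monotone and submodular.

\begin{problem}[Egalitarian improvement]\label{prob}
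Given $1\le k\le n$, find a set attaining $\OPT=\max_{|S|=k}\G(S)$.
\end{problem}

Inputs are rational numbers in binary. We assume $\OPT>0$, since otherwise every set is optimal. We write $\kappa=1-1/e$ and $u^+=\max(u,0)$. As is customary, we suppress the numerical precision of convex programming and Gaussian sampling.

\section{Summary of Results}

Our algorithms receive $\lW$, $k$, and one of the following descriptions of the errors.

\begin{assumption}[Independence]\label{as:ind}
The events $\{j\in X\}$ are mutually independent, and the rates $p_j$ are given.
\end{assumption}

\begin{assumption}[Group dependence]\label{as:gr}
Agents are red, blue or white, and each has an individual classifier. With probability $\rho$, the red agents all use a group classifier and the blue agents use its negation. In all other cases an agent uses her individual classifier. This switch, the group error and the individual errors are mutually independent. Their probabilities and the colors are given.
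\end{assumption}

\subsection{Limits on approximation}\label{sec:limits}

\begin{theorem}\label{thm:hard}
Fix a rational $p\in(0,1)$ and $\eps>0$, and consider instances with all $p_j\le p$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:ind}, the ratio $\kappa+\eps$ is NP-hard. Under Assumption~\ref{as:gr}, it is NP-hard even when $\OPT\ge pn/2$.
\item[(b)] There is an absolute constant $C$ such that, for every fixed $d>3$, the ratio $\kappa+\frac{3}{2ed}+\frac{C}{d^2}$ is Unique Games hard on instances that satisfy Assumption~\ref{as:ind} and $\OPT\ge p^dn$.
\end{enumerate}
\end{theorem}

A recent preprint \cite{UGT} announces a proof of the Unique Games Conjecture \cite{Khot}, which would make (b) an NP-hardness statement. Our algorithms do not depend on it.

\paragraph{Pairwise independence.}
The results of \cite{HXG} are worded for pairwise independent classifiers, but their proofs use Hoeffding's inequality, which requires mutual independence. The stronger hypothesis cannot be dropped. In the terminology of \cite{HXG}, agent $i$ is ambiguous if $|\sum_j\lW_{ij}(1-2p_j)|\le4\sqrt{\log n}\,(\sum_j\lW_{ij}^2)^{1/2}$.

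\begin{proposition}\label{prop:pair}
For infinitely many $n$, every randomized algorithm that sees only $\lW$, $k$ and the error rates has expected ratio $O(n^{-1/2})$ on some instance with pairwise independent classifiers and no ambiguous agent.
\end{proposition}

\subsection{Approximating the egalitarian objective}

\paragraph{Removing the loss.}

\begin{theorem}\label{thm:greedy}
Under Assumption~\ref{as:ind} or~\ref{as:gr}, a deterministic polynomial time algorithm outputs $k$ agents $S$ with $\G(S)\ge(1-1/e)\OPT$.
\end{theorem}

\paragraph{Exceeding $1-1/e$ under independence.}

\begin{theorem}[Main theorem]\label{thm:main}
For all $p,\eps\in(0,1)$ there are a constant $d_0$ and a randomized polynomial time algorithm, \algo, with the following property. Under Assumption~\ref{as:ind} with all $p_j\le p$, it outputs $k$ agents $S$ such that
\[
\Ex\,\G(S)\ge\Big(1-\frac1e+\frac{3-\eps}{2ed}\Big)\OPT,
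\qquad\text{where}\quad
d=\max\Big\{d_0,\ \frac{\ln(n/\OPT)}{\ln(1/p)}\Big\}.
\]
\end{theorem}

The algorithm is not told $d$, and the exponent of its running time is an absolute constant. For fixed $p$, it beats $1-1/e$ by a constant when $\OPT=\Omega(n)$, and by $\Omega(1/\log n)$ when $\OPT\ge n^{-O(1)}$.

\section{Algorithms}

We first treat the greedy algorithm, and then the relaxation and the rounding used by \algo. Deferred proofs are in the appendix. The standard tools that we cite are stated in Section~\ref{app:tools}.

\subsection{The greedy choice}

\begin{lemma}\label{lem:count}
In time polynomial in the input length and $1/\zeta$ we can do the following.
\begin{enumerate}
\item[(a)] Under either assumption, deterministically estimate any of $\Prob(X\in F_i)$, $\G(S)$ and $\G(S\cup\{u\})-\G(S)$ within a factor $1\pm\zeta$.
\item[(b)] Under Assumption~\ref{as:ind}, if $\Prob(X\in F_i)>0$, sample $X$ conditioned on $X\in F_i$ within total variation distance $\zeta$.
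\end{enumerate}
\end{lemma}

\begin{proof}
Assume independence. After clearing denominators, $X\in F_i$ says that $\sum_j\lW_{ij}\one(j\notin X)$ is at most a given integer. This remains a tail event for a sum of independent integers when we condition on which of some specified agents err. Tool (T1) therefore estimates all such conditional probabilities with small relative error. For $u\notin S$,
\[
\G(S\cup\{u\})-\G(S)=\sum_{i:\,u\in N_i}p_u\prod_{j\in S\cap N_i}(1-p_j)\cdot
\Prob\big(X\in F_i\mid u\in X,\ X\cap S\cap N_i=\emptyset\big),
\]
where terms with a zero prefactor are omitted. All terms are non-negative, and $\G(S)$ is a sum of such differences. Under group dependence, the law of $X$ is an explicit mixture of three product laws. This proves (a). For (b), decide the agents one at a time, estimating each conditional probability within $\zeta/n$ by Bayes' rule and (T1).
\end{proof}

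\paragraph{Proof of Theorem~\ref{thm:greedy}}
Run the greedy algorithm with $\zeta=1/(8k)$. Each step gains at least $c=1-1/(4k)$ times the best marginal gain, which by submodularity is at least $(\OPT-\G(S))/k$. Since $c^2>1/2$, after $k$ steps
\[
1-\G(S)/\OPT\le(1-c/k)^k\le e^{-c-c^2/(2k)}\le e^{-1}. \tag*{$\square$}
\]

\subsection{A relaxation for independent classifiers}\label{sec:relax}

For the rest of this section, Assumption~\ref{as:ind} holds and all $p_j\le p$. A \emph{scenario} is a pair $(i,X)$, where $i\in V$ is uniform and independent of $X$. Let $F$ be the event $X\in F_i$, and let $E=X\cap N_i$. Thus $\G(S)=n\,\Prob(F,\ S\cap E\ne\emptyset)$.

Let $\K$ be the convex set of pairs $(x,Y)$, with $x\in[0,1]^n$ and $Y$ a symmetric matrix, such that
\[
\sum_jx_j=k,\qquad Y_{jj}=x_j,\qquad 0\le Y_{jl}\le\min(x_j,x_l),\qquad Y\succeq xx^{\mathsf T}.
\]
Given $(x,Y)\in\K$ and a scenario, let $s$ be the maximum weight of a spanning tree on $E$ with edge weights $Y_{jl}$, with $s=0$ if $|E|\le1$. Put
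\[
t=\sum_{j\in E}x_j,\qquad z=\min(1,\,t-s),\qquad r=\sum_{j\in N_i\setminus X}p_jx_j .
\]
Charging each edge of a rooted tree to its child shows $s\le t$, so $0\le z\le\min(t,1)$. Our objective is the concave function
\[
\Psi(x,Y)=\frac1n\sum_{i=1}^n\Psi_i,\qquad
\Psi_i=\min\Big\{\Ex[\one_Fz\mid i],\ \tfrac14\Ex[\one_F(1+3t-r)\mid i]\Big\}.
\]
The first term is Hunter's bound. The second term is new, and its validity comes from independence. To see its purpose, consider an agent who averages very many classifiers of error rate $1/2$, and spread two units of $x$ evenly over them. Then $t\approx1$ on almost all of her faults, although two repaired classifiers reach only about $3/4$ of those faults. The second term charges for this through $r$.

\begin{lemma}\label{lem:valid}
If $|S|=k$, then $\Psi(\one_S,\one_S\one_S^{\mathsf T})=\G(S)/n$.
\end{lemma}

\begin{lemma}\label{lem:solve}
In time polynomial in the input length and $1/\zeta$, we can find $(x,Y)\in\K$ such that $\Psi(x,Y)\ge(1-\zeta)\OPT/n$ with probability at least $1-\zeta$.
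\end{lemma}

\paragraph{Tight scenarios.}
Selecting agents independently with probabilities $x_j$ hits $E$ with probability $b=1-\prod_{j\in E}(1-x_j)$. We measure its advantage over $\kappa z$ with
\[
D=(1-z)+(t-z),\qquad q=\sum_{j\in E}x_j^2,\qquad w=\min(t,1)\min(D+q,1).
\]
Note that $D\ge\max(|t-1|,\,s,\,1-z)$.

\begin{lemma}\label{lem:plain}
In every scenario, $b\ge\kappa z+w/24$.
\end{lemma}

So $x$ can round poorly only if most of its value comes from the \emph{tight} scenarios
\[
\T=F\cap\{D+q\le d^{-1/3}\}.
\]
The next lemma is the central step. It concerns the quantity
\[
A=\Big(\sum_{j\in E}x_j^{3/2}\Big)^2,
\]
which equals $1/h$ when one unit of $x$ is spread evenly over $h$ agents of $E$.

\begin{lemma}\label{lem:structure}
Let $\psi=\Psi(x,Y)$, and suppose that
\begin{equation}\label{eq:hyp}
\psi\ge p^d/2,\qquad \Ex[\one_Fz]\le(1+2/d)\psi,\qquad \Ex[\one_Fw]\le24\psi/d .
\end{equation}
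Then, as $d\to\infty$ with $p$ fixed, uniformly over instances and over $(x,Y)\in\K$,
\[
\Ex[\one_{F\setminus\T}\min(t,1)]\le24\psi d^{-2/3},\qquad
\Prob(\T)\ge(1-o(1))\psi,\qquad
\Ex[\one_\T A]\ge(1-o(1))\frac{\psi}{d}.
\]
\end{lemma}

\subsection{Rounding}\label{sec:round}

We assume $\eps<1/10$ and prove Theorem~\ref{thm:main} with $8\eps$ in place of $\eps$. Set
\[
\alpha=\eps/6,\qquad \beta=\sqrt{2(1-\eps)/\alpha},\qquad \xi(g)=e^{\beta g-\beta^2/2},\qquad v_j=x_j(1-x_j).
\]
For $0<x_j<1$ and a standard Gaussian $g$, define $\lambda_j$ by
\[
\Ex\big[1-e^{-\lambda_j(\eps+\xi(g))}\big]=x_j.
\]
The left side is increasing and concave in $\lambda_j$, with slope $1+\eps$ at zero. Hence $\lambda_j/x_j\to1/(1+\eps)$ as $x_j\to0$, and there is $\eta=\eta(\eps)\in(0,1/2]$ such that
\begin{equation}\label{eq:lambda}
\frac{x_j}{1+\eps}\le\lambda_j\le v_j\qquad\text{for all } j\in J:=\{j:0<x_j\le\eta\}.
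\end{equation}

\paragraph{Algorithm \algo.}
\begin{enumerate}
\item Compute $(x,Y)$ by Lemma~\ref{lem:solve}.
\item Draw centered jointly Gaussian $(g_j)_{j\in J}$ with covariances $R_{jl}=(Y_{jl}-x_jx_l)/\sqrt{v_jv_l}$, and let $\xi_j=\xi(g_j)$.
\item Start with $x'=x$ and toss one coin. With probability $\alpha$, set $x'_j=1-e^{-\lambda_j(\eps+\xi_j)}$ for all $j\in J$.
\item Let $Z=\frac1k\sum_jx'_j$ and $x''_j=\min(1,x'_j/Z)$.
\item Apply pipage rounding (T2) to $x$ and to $x''$. Return the set whose value, as estimated by Lemma~\ref{lem:count}, is larger.
\end{enumerate}

By construction $\Ex x'=x$, $\Ex Z=1$ and $\sum_jx''_j\le k$. By \eqref{eq:lambda}, $x'_j\ge\eps x_j/4$, so $Z\ge\eps/4$. For a fixed scenario, define the following expectations over steps 2 and 3:
\[
b'=\Ex\Big[1-\prod_{j\in E}(1-x'_j)\Big],\qquad b''=\Ex\Big[1-\prod_{j\in E}(1-x''_j)\Big].
\]

\begin{lemma}\label{lem:perturb}
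In every scenario, $b'\ge\kappa z$. Moreover, there is $\gamma=\gamma(\eps)>0$ such that $D+q\le\gamma$ implies
\[
b'\ge\kappa z+\frac{3-7\eps}{2e}A .
\]
\end{lemma}

The total $Z$ need not be concentrated. However, on tight scenarios its fluctuations work in our favor. Let $\delta=\min(|Z-1|,1)$ and $\nu=(\Ex\delta^2)^{1/2}$. The number $\nu$ does not depend on the scenario.

\begin{lemma}\label{lem:budget}
There are $c,C>0$, depending only on $\eps$, such that
\begin{enumerate}
\item[(a)] $b''\ge b'-C\nu\min(t,1)$ in every scenario;
\item[(b)] $b''\ge b'+c\nu^2-C(D+q)^2$ whenever $D+q\le\eta^2$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:main}}
Let $\ell$ be the input length. Every possible value of $X$ has probability at least $2^{-\ell}$. Hence $\OPT\ge2^{-\ell}$, and $d\le\bar d:=d_0+2\ell/\log_2(1/p)$. Use accuracy $\zeta=\bar d^{-2}$ in steps 1 and 5. The running time is then polynomial. The failure probability in step 1 and the comparison in step 5 cost $O(d^{-2})\OPT$ in total. We may therefore fix $(x,Y)$ with
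\[
\psi=\Psi(x,Y)\ge(1-d^{-2})\OPT/n\ge p^d/2.
\]
By (T2), the two candidates have expected values at least $n\Ex[\one_Fb]$ and $n\Ex[\one_Fb'']$.

If $\Ex[\one_Fb]\ge(\kappa+1/d)\psi$, the first candidate suffices for large $d_0$, because $3/(2e)<1$. Otherwise Lemma~\ref{lem:plain} gives
\[
\kappa\,\Ex[\one_Fz]+\tfrac1{24}\Ex[\one_Fw]\le(\kappa+1/d)\psi .
\]
Since $\Ex[\one_Fz]\ge\psi$, the conditions \eqref{eq:hyp} hold. Take $d_0$ so large that $d^{-1/3}\le\min(\gamma,\eta^2)$. Lemmas~\ref{lem:structure} and~\ref{lem:perturb} yield
\[
\Ex[\one_Fb']\ge\Big(\kappa+\frac{3-7\eps-o(1)}{2ed}\Big)\psi .
\]
On $\T$ we have $t\ge1/2$, and so $(D+q)^2\le2d^{-1/3}w$. Apply Lemma~\ref{lem:budget}(b) on $\T$ and Lemma~\ref{lem:budget}(a) on $F\setminus\T$. With Lemma~\ref{lem:structure}, this gives
\[
\Ex[\one_F(b''-b')]\ge\Big(\frac c2\nu^2-48Cd^{-4/3}-24C\nu d^{-2/3}\Big)\psi\ge-O(d^{-4/3})\,\psi,
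\]
where the last step minimizes over $\nu$. The ratio is thus at least $\kappa+(3-7\eps-o(1))/(2ed)$. For large $d_0$ this is at least $\kappa+(3-8\eps)/(2ed)$. \hfill$\square$

\section*{Conclusion}

For independent classifiers, error rates suffice to reach $1-1/e$ on every network, and to exceed it when the rates are bounded away from one. The size of the gain is governed by the number of simultaneous errors whose probability matches $\OPT/n$.

\paragraph{Limitations and Future Directions}
\begin{enumerate}
\item The constant $3/(2e)$ is sharp as $d\to\infty$, and our proof gives a very large $d_0$. The best ratio for small $d$ remains open.
\item Our algorithms are slower than the $\Theta(n^3k)$ algorithm of \cite{HXG}, and they use $\lW$ exactly. We have not evaluated them experimentally.
\end{enumerate}

\appendix
\section{Additional material: proofs and cited tools}

\subsection{Missing proofs from Section~\ref{sec:relax}: the relaxation}

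\begin{proof}[\textbf{Proof of Lemma~\ref{lem:valid}}]
Fix $i$; all expectations are conditional on $i$. We may replace $S$ by $S\cap N_i$. At the integral point we have $t=|S\cap X|$, $s=(t-1)^+$ and $z=\one(t\ge1)$. So the first term of $\Psi_i$ is the contribution of $i$ to $\G(S)$. Since $1+3t-4z=\one(t=0)+3s$, the second term is at least the first exactly when
\begin{equation}\label{eq:valid}
\Ex[\one_Fr]\le\Prob(F,\ t=0)+3\Ex[\one_Fs].
\end{equation}

Adding an agent $j\notin X$ to $X$ preserves $F$ and multiplies the probability of $X$ by $p_j/(1-p_j)\ge p_j$. Therefore
\begin{align*}
\Ex[\one_F\one(t\ge1)\,r]&=\sum_{j\in S}p_j\Prob(F,\ j\notin X,\ t\ge1)
\le\sum_{j\in S}\Prob(F,\ j\in X,\ t\ge2)\\
&=\Ex[\one_F\one(t\ge2)\,t]\le2\Ex[\one_Fs].
\end{align*}
When $t=0$ we have $r=\sum_{j\in S}p_j=\Ex t\le1+\Ex s$. Both $\one_F$ and $s$ are increasing in $X$, so Harris' inequality (T3) gives
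\[
\Ex[\one_F\one(t=0)\,r]\le\Prob(F,\ t=0)+\Prob(F)\,\Ex s\le\Prob(F,\ t=0)+\Ex[\one_Fs].
\]
The sum of the two bounds is \eqref{eq:valid}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:solve}}]
Let $P_i=\Prob(X\in F_i)$. A fault requires $E\ne\emptyset$, so
\[
\sum_iP_i=\G(V)\le\sum_j\G(\{j\})\le n\,\OPT.
\]
Each $\Psi_i$ is $P_i$ times the smaller of the conditional means of $z$ and $(1+3t-r)/4$ given $X\in F_i$. As functions on $\K\subseteq[0,1]^{n+n^2}$, both integrands are $O(n)$ in absolute value and $O(n)$-Lipschitz in the maximum norm.

Using Lemma~\ref{lem:count}, replace each $P_i$ by an estimate and each conditional mean by an empirical mean, and call the result $\widehat\Psi$. Apply Hoeffding's inequality and a union bound over a net of $\K$. With $\mathrm{poly}(n/\zeta)$ samples and accuracy $1/\mathrm{poly}(n/\zeta)$ in Lemma~\ref{lem:count}, we get, with probability at least $1-\zeta$,
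\[
\sup_\K|\widehat\Psi-\Psi|\le\frac{\zeta}{3n^2}\sum_iP_i\le\frac{\zeta\,\OPT}{3n}.
\]
The function $\widehat\Psi$ is concave, and maximum spanning tree computations give its values and supergradients. The set $\K$ is described by linear constraints and one linear matrix inequality. So the ellipsoid method maximizes $\widehat\Psi$ within $\zeta\OPT/(3n)$ in polynomial time. Finally, $\max_\K\Psi\ge\OPT/n$ by Lemma~\ref{lem:valid}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:plain}}]
Let $\sigma=1-e^{-t}-\kappa z$. From $1-u\le e^{-u-u^2/2}$ on $[0,1]$ we get
\begin{equation}\label{eq:b}
b-\kappa z\ge\sigma+e^{-t}(1-e^{-q/2}).
\end{equation}
The function $1-e^{-t}-\kappa t$ vanishes at $0$ and $1$, and has second derivative at most $-1/e$ between them. Hence for $t\le1$,
\[
\sigma\ge\frac{t(1-t)}{2e}+\kappa(t-z),\qquad D=(1-t)+2(t-z).
\]
For $t\ge1$,
\[
\sigma=e^{-1}-e^{-t}+\kappa(1-z)\ge\frac\kappa e\min(t-1,1)+\kappa(1-z),\qquad D=(t-1)+2(1-z).
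\]
In both cases
\begin{equation}\label{eq:sigma}
\sigma\ge\tfrac16\min(t,1)\min(D,1).
\end{equation}
This proves the lemma if $D\ge1$. If $D<1$, then $q\le t\le2$, and the last term of \eqref{eq:b} is at least $e^{-2}\kappa q/2\ge q/24$. Adding \eqref{eq:sigma} finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:structure}}]
On $F\setminus\T$ we have $\min(t,1)\le d^{1/3}w$, which gives the first claim. The second follows from
\[
\Prob(\T)\ge\Ex[\one_\T z]\ge\Ex[\one_Fz]-\Ex[\one_{F\setminus\T}\min(t,1)]\ge(1-24d^{-2/3})\psi.
\]
For the third claim, define
\[
u_j=\min(1,3dx_j),\qquad m=\sum_{j\in E}u_j,\qquad m'=\sum_{j\in N_i\setminus X}p_ju_j.
\]
Then $m\le3dt$ and $m'\le3dr$. We will show that $m'$ is small on tight scenarios, and deduce that $m$ is at most about $d$.

Call agent $i$ \emph{heavy} if $\Ex[t\mid i]>8$. Call any other agent \emph{thin} if $\Ex[m\mid i]\le\sqrt d$, and \emph{regular} otherwise. Given $i$, each of $t$ and $m$ is increasing in $X$ and is a sum of independent variables in $[0,1]$. In particular, its variance is at most its mean.

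\smallskip\noindent\emph{Step 1: heavy agents are negligible.}
If $t\ge2$ then $w=1$, so
\begin{equation}\label{eq:t2}
\Prob(F,\ t\ge2)\le24\psi/d.
\end{equation}
For heavy $i$, Chebyshev's inequality gives $\Prob(t\ge2\mid i)\ge1/2$. By Harris' inequality and \eqref{eq:t2}, $\Prob(F,\ i\text{ heavy})\le48\psi/d$. So $\T'=\T\cap\{i\text{ not heavy}\}$ has probability at least $(1-o(1))\psi$.

\smallskip\noindent\emph{Step 2: $\Ex[m'\mid\T']=o(d)$.}
For thin $i$ we always have $m'\le\Ex[m\mid i]\le\sqrt d$. Let $M=F\cap\{i\text{ regular}\}$. Since $m'\le3dr$, it is enough to prove $\Ex[\one_Mr]=o(\psi)$.

The inequalities of Chebyshev and Harris give $\Prob(M,\ m<\sqrt d/2)\le4\Prob(M)/\sqrt d$. If $m\ge\sqrt d/2$, then $t\ge1/(6\sqrt d)$, and so $\min(D,1)\le6\sqrt d\,w$. Thus
\[
\Ex[\one_M\min(D,1)]\le\frac{144\psi+4\Prob(M)}{\sqrt d}.
\]
As $1\le z+\min(D,1)$, this bound and \eqref{eq:hyp} imply $\Prob(M)=O(\psi)$. It follows that $\Ex[\one_M\min(D,1)]=o(\psi)$.

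Next we remove the truncation. Since $D\le1+t$, we have $D\le3\min(D,1)+(t-2)^+$. For $L=d/\sqrt{\ln d}$ and large $d$,
\[
(t-2)^+\le L\,\one(t\ge2)+d^{\,t-L}.
\]
For regular $i$, $\Ex[d^{\,t}\mid i]\le\prod_{j\in N_i}(1+p_jx_j(d-1))\le e^{8d}$. Using \eqref{eq:t2} and $\psi\ge p^d/2$,
\[
\Ex[\one_M(t-2)^+]\le\frac{24\psi}{\sqrt{\ln d}}+e^{8d-d\sqrt{\ln d}}=o(\psi).
\]
Hence $\Ex[\one_MD]=o(\psi)$.

Now we use the second term in the definition of $\Psi_i$. It gives
\[
\Ex[\one_Fr\mid i]\le\Ex[\one_F(1+3t)\mid i]-4\Psi_i\le3\Ex[\one_FD\mid i]+4\big(\Ex[\one_Fz\mid i]-\Psi_i\big).
\]
The last bracket is non-negative for every $i$, and by \eqref{eq:hyp} its average is at most $2\psi/d$. Summing over regular agents yields $\Ex[\one_Mr]\le3\Ex[\one_MD]+8\psi/d=o(\psi)$.

\smallskip\noindent\emph{Step 3: $\Ex[m\mid\T']\le(1+o(1))d$.}
Fix $\zeta\in(0,1-p)$, and let $\theta=\ln((1-\zeta)/p)>0$ and $K=\ln(1/\zeta)/p$. The function
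\[
f(\pi,u)=\pi e^{\theta u}+(1-\pi)e^{-K\pi u}
\]
is convex in each variable separately on $[0,p]\times[0,1]$. It equals $1$ at three corners, and $f(p,1)=1-p\zeta$. So $f\le1$ on the rectangle, and independence gives
\[
\Ex[e^{\theta m-Km'}\mid i]=\prod_{j\in N_i}f(p_j,u_j)\le1 .
\]
By Jensen's inequality,
\[
\theta\,\Ex[m\mid\T']-K\,\Ex[m'\mid\T']\le\ln\frac1{\Prob(\T')}\le d\ln\frac1p+O(1).
\]
With Step 2, $\Ex[m\mid\T']/d\le\ln(1/p)/\theta+o(1)$. The claim follows because $\zeta$ can be arbitrarily small.

\smallskip\noindent\emph{Step 4: from $m$ to $A$.}
For every $j$,
\[
2\sqrt d\,x_j^{3/2}\ge3x_j-u_j/d .
\]
Indeed, if $u_j<1$ the right side is zero, and if $u_j=1$ it is the tangent at $x_j=1/d$ to the convex left side. Summing over $E$ gives
\[
dA\ge2\sqrt{dA}-1\ge3t-1-m/d.
\]
On $\T'$ we have $t\ge1-d^{-1/3}$. Step 3 now gives $\Ex[A\mid\T']\ge(1-o(1))/d$, and Step 1 completes the proof.
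\end{proof}

\subsection{Missing proofs from Section~\ref{sec:round}: the rounding}

In this subsection the scenario is fixed, and expectations refer to the randomness of the algorithm. Sums over $j\ne l$ run over ordered pairs. Since a star is a spanning tree,
\begin{equation}\label{eq:star}
\sum_{l\in E\setminus\{j\}}Y_{jl}\le s\qquad\text{for all }j\in E.
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:perturb}}]
Suppose first that $D\ge\eps$. We have $b'\ge(1-\alpha)b\ge b-\alpha\min(t,1)$. By \eqref{eq:b}, \eqref{eq:sigma} and $\alpha=\eps/6$, this is at least $\kappa z$.

From now on let $D<\eps$. Using $\kappa z\le1-e^{-z}$ and $t\le1+\eps$,
\begin{equation}\label{eq:pay}
\sigma\ge e^{-z}-e^{-t}\ge e^{-t}(t-z)\ge(1-\eps)s/e .
\end{equation}
Indices below range over $E\cap J$ unless stated otherwise. Put
\[
U=\sum_j\lambda_j(\eps+\xi_j),\qquad H=\prod_{j\in E\setminus J}(1-x_j).
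\]
Let $\Ex_\theta$ denote expectation when the Gaussians have covariance $R^\theta=\theta R+(1-\theta)I$. By the choice of $\lambda_j$, $\Ex_0e^{-U}=\prod_j(1-x_j)$. Hence $b'=b-\alpha H(\Ex_1e^{-U}-\Ex_0e^{-U})$. Gaussian interpolation (T4) and $\alpha\beta^2/2=1-\eps$ give
\begin{equation}\label{eq:interp}
b'=b-(1-\eps)H\sum_{j\ne l}R_{jl}\lambda_j\lambda_l\,\Gamma_{jl},
\qquad \Gamma_{jl}=\int_0^1\Ex_\theta[\xi_j\xi_le^{-U}]\,d\theta\ge0.
\end{equation}
By \eqref{eq:lambda},
\begin{equation}\label{eq:split}
R_{jl}\lambda_j\lambda_l\le Y_{jl}\sqrt{\lambda_j\lambda_l}-(1+\eps)^{-2}(x_jx_l)^{3/2}.
\end{equation}

\smallskip\noindent\emph{The positive part.}
For $u\in[0,1]$, let $\mathcal C_u$ be the set of components of the graph on $E$ whose edges are the pairs with $Y_{jl}>u$. Kruskal's algorithm shows that $s=\int_0^1\sum_{B\in\mathcal C_u}(|B|-1)\,du$. Let $B\in\mathcal C_u$, and suppose $B'=B\cap J$ is nonempty. Two applications of Cauchy--Schwarz give
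\[
\sum_{j\ne l\in B'}\sqrt{\lambda_j\lambda_l}\,\xi_j\xi_l
\le\Big(1-\frac1{|B'|}\Big)\Big(\sum_{j\in B'}\sqrt{\lambda_j}\,\xi_j\Big)^2
\le\Big(1-\frac1{|B'|}\Big)U\sum_{j\in B'}\xi_j .
\]
Multiply by $e^{-U}$ and take $\Ex_\theta$. Since $Ue^{-U}\le1/e$ and $\Ex_\theta\xi_j=1$, the result is at most $(|B|-1)/e$. Agents $j$ and $l$ share a component whenever $u<Y_{jl}$. So summing over components and integrating over $u$ and $\theta$ yields
\[
\sum_{j\ne l}Y_{jl}\sqrt{\lambda_j\lambda_l}\,\Gamma_{jl}\le s/e.
\]
The resulting loss in \eqref{eq:interp} is at most $\sigma$, by \eqref{eq:pay}. Combining this with \eqref{eq:b}, \eqref{eq:split} and $(1-\eps)/(1+\eps)^2\ge1-3\eps$, we obtain
\begin{equation}\label{eq:gain}
b'-\kappa z\ge e^{-t}(1-e^{-q/2})+(1-3\eps)H\sum_{j\ne l}(x_jx_l)^{3/2}\,\Gamma_{jl}\ge0.
\end{equation}

\smallskip\noindent\emph{The gain.}
Let $D+q\le\gamma<\min(\eps,\eta^2)$. For the rest of this proof, $o(1)$ is uniform as $\gamma\to0$ with $\eps$ fixed. Every $j\in E$ has $x_j\le\sqrt\gamma$. So $H=1$, $t=1+o(1)$ and $(1+\eps)\sum_h\lambda_h=1+o(1)$.

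Weighting the Gaussian law by $\xi_j\xi_l$ multiplies its total mass by $e^{\beta^2R^\theta_{jl}}$ and shifts each $g_h$ by $\beta(R^\theta_{hj}+R^\theta_{hl})$. Jensen's inequality under the shifted law gives
\[
\Ex_\theta[\xi_j\xi_le^{-U}]\ge\exp\Big(\beta^2R^\theta_{jl}-\sum_h\lambda_h\big(\eps+e^{\beta^2(R^\theta_{hj}+R^\theta_{hl})}\big)\Big).
\]
Here $R^\theta_{jl}\ge-2\sqrt{x_jx_l}=-o(1)$. By \eqref{eq:lambda}, $Y_{hj}\le x_j\le2v_j$ and \eqref{eq:star},
\[
\sum_h\lambda_h(R^\theta_{hj})^+\le x_j+\sum_{h\ne j}\sqrt{2x_hY_{hj}}\le x_j+\sqrt{2ts}=o(1).
\]
Since $e^{\beta^2u}\le1+e^{2\beta^2}u^+$ for $u\le2$, we conclude that $\Gamma_{jl}\ge(1-o(1))/e$.

Finally, $\sum_{j\ne l}(x_jx_l)^{3/2}=A-\sum_jx_j^3\ge A-\sqrt\gamma\,q$, and $A\le tq$ by Cauchy--Schwarz. So \eqref{eq:gain} gives
\[
b'-\kappa z\ge(1-o(1))\Big(\frac q{2e}+\frac{(1-3\eps)A}{e}\Big)\ge(1-o(1))\frac{3-6\eps}{2e}A .
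\]
A small enough $\gamma$ proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:budget}}]
Constants depend only on $\eps$, and $C$ may change from line to line. Let $T=\sum_{j\in E}x'_j$ and $Q=\sum_{j\in E}(x'_j)^2$. For $j\in J$ we have $x'_j\le x_j(1+\xi_j)$, and otherwise $x'_j=x_j$. So $\|x'_j\|_8\le Cx_j$, and therefore
\begin{equation}\label{eq:moments}
\|T\|_4\le Ct,\qquad \|Q\|_4\le Cq .
\end{equation}

(a) Rescaling loses nothing when $Z\le1$. The function $u\mapsto1-\prod_{j\in E}(1-ux'_j)$ is concave on $[0,1]$ and vanishes at $0$. So when $Z>1$ the loss is at most $(1-1/Z)\min(T,1)\le\delta\min(T,1)$. Now apply Cauchy--Schwarz and \eqref{eq:moments}.

(b) Define $f(T,u)=e^{-T}-e^{-uT}$ and $\phi(u)=e^{-uT}-\prod_{j\in E}(1-ux'_j)^+$. Then
\begin{equation}\label{eq:decomp}
b''-b'=\Ex f(T,1/Z)+\Ex[\phi(1/Z)-\phi(1)].
\end{equation}

\smallskip\noindent\emph{The first term.}
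We have
\[
f(1,1/Z)+\frac{Z-1}{e}=\frac{Z-e^{1-1/Z}}{e}.
\]
The right side is positive for $Z\ne1$, has a double zero with positive second derivative at $Z=1$, and tends to infinity with $Z$. On $Z\ge\eps/4$ it is therefore at least $3c\delta^2$, for some $c>0$.

For $u=1/Z\le4/\eps$ we have $|u-1|\le C\delta$. Since $ue^{-u}$ is stationary at $u=1$,
\[
|\partial_Tf(1,u)|=|ue^{-u}-e^{-1}|\le C\delta^2 .
\]
Also $|\partial_T^2f(T,u)|=|e^{-T}-u^2e^{-uT}|\le C\delta$ for all $T\ge0$, because the $u$-derivative of $u^2e^{-uT}$ is at most $3u$ in absolute value. Taylor's theorem and Young's inequality now give
\begin{equation}\label{eq:taylor}
f(T,1/Z)+\frac{Z-1}e\ge3c\delta^2-C\delta^2|T-1|-C\delta(T-1)^2\ge2c\delta^2-C(T-1)^4 .
\end{equation}

We bound the fourth moment. If step 3 does not perturb, then $T=t$. If it does, write the $g_j$ as linear forms in a standard Gaussian vector. Then $T$ is a smooth Lipschitz function of that vector with mean $t$. Since $0\le dx'_j/dg_j\le\beta\lambda_j\xi_j$,
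\[
|\nabla T|^2\le\beta^2\sum_{j,l\in E\cap J}R_{jl}^+\lambda_j\lambda_l\,\xi_j\xi_l .
\]
By \eqref{eq:lambda} and \eqref{eq:star},
\[
\sum_{j,l\in E\cap J}R_{jl}^+\lambda_j\lambda_l\le q+\sum_{j\ne l\in E}Y_{jl}\frac{x_j+x_l}2\le q+ts.
\]
Minkowski's inequality gives $\Ex|\nabla T|^4\le C(q+ts)^2$. Recall that $t\le2$, $s\le D$ and $|t-1|\le D\le1$. So (T5) yields $\Ex(T-1)^4\le C(D+q)^2$. Taking expectations in \eqref{eq:taylor} and using $\Ex Z=1$,
\[
\Ex f(T,1/Z)\ge2c\nu^2-C(D+q)^2 .
\]

\smallskip\noindent\emph{The second term.}
For $u\ge0$ we have $0\le e^{-u}-(1-u)^+\le u^2/2$. Comparing products factor by factor shows that $\phi\ge0$ and $\phi(1)\le Q/2$. The function $\phi$ is continuous and piecewise smooth, with
\[
\phi'(u)=\sum_{j\in E}x'_j\Big[\one(ux'_j<1)\prod_{l\in E\setminus\{j\}}(1-ux'_l)^+-e^{-uT}\Big].
\]
The same comparison bounds each bracket by $ux'_j+u^2Q/2$ in absolute value. Hence $|\phi'(u)|\le2(1+T)Q$ for $u\le2$. If $\delta<1/2$, then $|1/Z-1|\le2\delta$, and so
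\[
\phi(1/Z)-\phi(1)\ge-4\delta(1+T)Q .
\]
If $\delta\ge1/2$, this bound follows from $\phi\ge0$ and $\phi(1)\le Q/2$. By H\"older's inequality and \eqref{eq:moments}, the second term of \eqref{eq:decomp} is at least $-C\nu q\ge-c\nu^2-Cq^2$. Adding the two terms proves (b).
\end{proof}

\subsection{Missing proofs from Section~\ref{sec:limits}: hardness results}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hard}}]
Take an $h$-uniform hypergraph, with repeated edges allowed. Create an agent of error rate $p$ for each vertex, and an agent of error rate $0$ for each edge. An edge agent gives weight $1/(2h-1)$ to each of her $h$ vertices and weight $(h-1)/(2h-1)$ to herself. She is faulty exactly when all $h$ vertices err. A vertex agent gives weight $1/3$ to herself and $2/3$ to some edge agent, so she is never faulty. With independent errors,
\begin{equation}\label{eq:embed}
\G(S)=p^h\cdot\#\{\text{edges that meet }S\}.
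\end{equation}
By repeating all edges equally often, we can make the fraction of edge agents as close to $1$ as we like.

(a) By \cite{Feige}, it is NP-hard to distinguish hypergraphs in which some $k$ vertices meet all edges from those in which any $k$ vertices meet at most a $\kappa+\eps/2$ fraction. Pad the edges to a common size with private vertices. This does not change the optimum, since a private vertex can be exchanged for an original vertex of its edge. The first claim follows from \eqref{eq:embed}. For the second, color the vertex agents red and the others white, and take $\rho=1$ and group error rate $p$. Then \eqref{eq:embed} holds with $p$ in place of $p^h$, and the yes instances have $\OPT\ge pn/2$.

(b) Let $h=\lceil d\rceil-1\ge3$ and $\Sigma=\{0,\dots,h-2\}$. Define a distribution on $\Sigma^h$ as follows. With probability $(h-1)^{-2}$, all coordinates are zero. Otherwise one uniformly chosen coordinate is zero, and the rest are independent uniform nonzero symbols. One coordinate vanishes with probability $1/(h-1)$, and two given coordinates vanish with probability $(h-1)^{-2}$. So the coordinates are uniform and pairwise independent. Mix in the uniform distribution with a small rational weight $\omega>0$, and call the result $\mathcal D$.

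Take a bi-regular Unique Games instance with sides $V_1,V_2$, labels $[L]$ and bijections $\pi_{uv}$. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(v))=\ell(u)$. The task is to distinguish value at least $1-\zeta$ from value at most $\zeta$, where $\zeta$ is as small and $L$ as large a constant as we need.

The hypergraph has vertex set $V_2\times\Sigma^L$, and $k$ is a $1/(h-1)$ fraction of its vertices. To generate an edge, choose $u\in V_1$ and $h$ independent neighbors $v_1,\dots,v_h$ uniformly. Choose $y^1,\dots,y^h\in\Sigma^L$ whose $L$ columns are independent samples of $\mathcal D$. The edge consists of the vertices $(v_j,\,y^j\circ\pi_{uv_j})$. This distribution is represented by a multiset of polynomial size.

\emph{Completeness.} Given a labeling of value at least $1-\zeta$, the $k$ vertices $(v,y)$ with $y_{\ell(v)}=0$ meet at least a $1-\omega-h\zeta$ fraction of the edges.

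\emph{Soundness.} Let $S$ be a set of at most $k$ vertices. Put $f_v(y)=\one((v,y)\notin S)$ and $f_u(y)=\Ex_{v\sim u}f_v(y\circ\pi_{uv})$. The fraction of edges that miss $S$ is $\Ex_u\Ex\prod_jf_u(y^j)$. Take $\tau$ and $K$ from (T6), applied to $\mathcal D$ and $\omega$.

Suppose that for more than an $\omega$ fraction of the $u$, the function $f_u$ has a coordinate of degree-$K$ influence at least $\tau$. Label each such $u$ by that coordinate. By convexity, for at least a $\tau/2$ fraction of its neighbors $v$, the corresponding coordinate of $f_v$ has influence at least $\tau/2$. Each $f_v$ has at most $2K/\tau$ coordinates of such influence; label $v$ by a random one. This satisfies an expected fraction at least $\omega\tau^2/(4K)$ of the game, which is impossible for small $\zeta$. So (T6), Jensen's inequality and bi-regularity give
\[
\Ex_u\Ex\prod_jf_u(y^j)\ge\Ex_u(\Ex f_u)^h-2\omega\ge\Big(1-\frac1{h-1}\Big)^h-2\omega .
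\]

By pairwise independence, at most an $h^2(h-1)^{-L}\le\omega$ fraction of the edges repeat a vertex. Delete these edges and apply \eqref{eq:embed}, making at least a $1-\omega$ fraction of the agents edge agents. In the yes case, $\OPT\ge(1-O(\omega))p^hn$. This is at least $p^dn$ for small $\omega$, because $h<d$. The two cases are therefore distinguished by any algorithm whose ratio on such instances exceeds
\[
1-\Big(1-\frac1{h-1}\Big)^h+O(\omega)=\kappa+\frac3{2ed}+O(d^{-2})+O(\omega).
\]
Taking also $\omega\le d^{-2}$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:pair}}]
Let $M=2^h-1$ be large, $n=M^2$, $k=1$ and $y\equiv1$. Split the agents into $M$ blocks of size $M$. Each agent averages her own block uniformly, and all error rates are $1/4$. No agent is ambiguous, since $\sqrt M/2>4\sqrt{\log n}$.

The blocks are independent of each other. In all blocks but one, the errors are mutually independent. Index the agents of the special block by the nonzero vectors $j\in\mathbb F_2^h$. Draw $u,u'\in\mathbb F_2^h$ uniformly and independently, and let $j$ err when $\langle u,j\rangle=\langle u',j\rangle=0$. Two distinct nonzero vectors are linearly independent, so these errors are pairwise independent.

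The whole special block errs with probability $(M+1)^{-2}$. Hence $\OPT\ge M/(M+1)^2$. By Hoeffding's inequality, an agent in any other block has value at most $Me^{-M/8}$. The input does not reveal the special block, so for some choice of it the algorithm selects from it with probability at most $1/M$. The expected ratio is then at most $1/M+(M+1)^2e^{-M/8}=O(n^{-1/2})$.
\end{proof}

\subsection{Cited tools}\label{app:tools}

\begin{description}
\item[(T1)] \emph{Approximate counting} \cite[Theorem 1.1 and Section 2.3]{LS}. Given independent non-negative integer variables with explicit rational distributions and an integer $C$, the probability that their sum is at most $C$ can be estimated within a factor $1\pm\zeta$. The algorithm is deterministic and polynomial in the input length and $1/\zeta$.

\item[(T2)] \emph{Randomized pipage rounding} \cite{AS,CCPV}. Given $x\in[0,1]^n$ with $\sum_jx_j\le k$, one can sample in polynomial time a set $S$ of size $k$ with the following property. For every monotone submodular $f$, $\Ex f(S)$ is at least the mean of $f$ under independent selection with probabilities $x_j$.

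\item[(T3)] \emph{Harris' inequality} \cite{Harris}. Under a product measure on subsets of $V$, two increasing functions have non-negative covariance.

\item[(T4)] \emph{Gaussian interpolation} \cite[Section 1.3]{Tal}. Let $R$ be a correlation matrix, and let $f$ be smooth with bounded derivatives up to order two. If $\Ex_\theta$ denotes expectation under $N(0,\theta R+(1-\theta)I)$, then
\[
\Ex_1f-\Ex_0f=\frac12\int_0^1\sum_{j\ne l}R_{jl}\,\Ex_\theta[\partial_j\partial_lf]\,d\theta .
\]

\item[(T5)] \emph{The Maurey--Pisier inequality} \cite{Pisier}. A smooth Lipschitz function $f$ of a standard Gaussian vector satisfies $\Ex(f-\Ex f)^4\le3(\pi/2)^4\,\Ex|\nabla f|^4$.

\item[(T6)] \emph{Invariance} \cite{Mossel}, in the form of \cite[Theorem 2.5]{AM}. Let $\mathcal D$ be a pairwise independent distribution on $\Sigma^h$ with uniform marginals and full support. For every $\omega>0$ there are $\tau,K>0$ such that the following holds for all $L$. If all degree-$K$ influences of $f:\Sigma^L\to[0,1]$ are below $\tau$, and the columns of $(y^1,\dots,y^h)$ are independent samples of $\mathcal D$, then $|\Ex\prod_jf(y^j)-(\Ex f)^h|\le\omega$. Here the degree-$K$ influence of coordinate $\ell$ is $\sum_{B\ni\ell,\,|B|\le K}\|f_B\|_2^2$, where $f=\sum_Bf_B$ is the Efron--Stein decomposition. These influences are convex in $f$ and sum to at most $K$.
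\end{description}

\end{document}
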